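# Global Convergence Rate of Kolev's Interval Method for Strongly Regular Non-Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolev's interval method encloses a separable system by a real matrix of chord slopes plus an interval vector. In this paper the rate at which it contracts a box of arbitrary size is determined. Suppose that the interval Jacobian is strongly regular, so that Krawczyk's method has a guaranteed contraction factor $\rho<1$. It is shown that Kolev's method then needs no splitting and contracts by the Chebyshev factor $\rho/(1+\sqrt{1-\rho^2})$. A system of two equations attains this factor at every iteration. Interval Newton methods which use only midpoint values and interval Jacobians or slopes cannot guarantee a factor below $\rho(1-2/n)$ for $n\ge3$ equations. Linear enclosures with the Chebyshev factor are also shown to exist for non-separable systems. For factorable systems in a normal form, with $\rho$ computed from that form, re-evaluating the auxiliary intervals at each step gives the factor $1-\sqrt{1-\rho}$ at any depth of nesting. Without re-evaluation no factor below 1 holds for all depths.

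## 1. Introduction

Let $f:X^{(0)}\to R^n$ be a continuous function on a box $X^{(0)}\subset R^n$. A *linear enclosure* of $f$ on a subbox $X$ is a real matrix $A$ together with an interval vector $B$ such that

$$f(x)\in Ax+B,\quad x\in X. \tag{1.1}$$

If $A$ is invertible, every zero of $f$ in $X$ lies in $Y=-A^{-1}B$. The method of Kolev [8] computes such an enclosure on the current box and sets

$$X^{(k+1)}=Y^{(k)}\cap X^{(k)}. \tag{1.2}$$

For a separable system, $f_i(x)=\sum_j f_{ij}(x_j)$, the entries of $A$ are the chord slopes of the $f_{ij}$. Other systems are first made separable by means of auxiliary variables [15]. A variant based on linear programming,

$$X^{(k+1)}=\operatorname{hull}\{x\in X^{(k)}:\ 0\in A^{(k)}x+B^{(k)}\}, \tag{1.3}$$

is also proposed in [8], where its convergence is left open.

An iteration will be said to *succeed* if it either produces an empty box or shrinks to a point which is a zero of $f$. In both cases $X^{(0)}$ is settled without splitting. We consider the following problem.

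THE RATE PROBLEM. *Given an interval Jacobian of $f$ on $X^{(0)}$, decide whether the method must succeed, and find the factor by which it must contract the boxes.*

The method never uses an interval Jacobian. The point of the question is that it compares Kolev's method with the interval Newton methods under the hypothesis designed for the latter.

By an interval Jacobian we mean any interval matrix $J=[A_c-\Delta,A_c+\Delta]$ such that

$$|f(x)-f(y)-A_c(x-y)|\le\Delta|x-y|,\quad x,y\in X^{(0)}. \tag{1.4}$$

Absolute values and inequalities are componentwise, and differentiability is not required. Let $A_c$ be invertible, let $R=|A_c^{-1}|\Delta$, and let $\rho^*=\operatorname{spr}R$ be the spectral radius of $R$. The matrix $J$ is *strongly regular* if $\rho^*<1$. This property will be used in the form

$$Rv\le\rho v,\qquad v>0,\qquad 0<\rho<1. \tag{1.5}$$

Such a vector $v$ exists for every $\rho\in(\rho^*,1)$, and for $\rho=\rho^*$ if $R$ is irreducible.

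The closest earlier results fall into three groups.

1. Global convergence of interval Newton methods is treated in [1], [10] and [12, Ch. 5]. Under (1.5), Krawczyk's method [9] with preconditioner $A_c^{-1}$ contracts by the factor $\rho$, and no other preconditioner gives an iteration matrix of smaller spectral radius [12, Ch. 4].

2. For the iteration (1.2), an existence test and local quadratic convergence are given in [8]. Enclosures of the form (1.1) are also produced by affine arithmetic [2], [14], on which the existence test of [11] is based. We know of no global rate for such enclosures.

3. For piecewise linear systems in abs-normal form, global convergence of Newton and fixed point iterations is studied in [4]. These iterations produce points rather than enclosures.

The answer obtained here is expressed by the two numbers

$$\theta(\rho)=\frac{\rho}{1+\sqrt{1-\rho^2}},\qquad \tau(\rho)=\frac{\rho}{1+\sqrt{1-\rho}}=1-\sqrt{1-\rho}. \tag{1.6}$$

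Under (1.4) and (1.5), the exact worst-case factor of both (1.2) and (1.3) on separable systems is $\theta(\rho)$. The bound on the number of iterations per digit thus falls from order $(1-\rho)^{-1}$ to order $(1-\rho)^{-1/2}$.

The number $\theta(\rho)$ is the asymptotic factor of Chebyshev acceleration for linear systems [3], and it has the form of Hopf's oscillation ratio [6]. Chebyshev acceleration requires spectral information. Kolev's method attains the same factor on non-linear, non-symmetric systems with no parameters at all.

Section 2 treats separable systems. It contains the rate, its sharpness, an exact criterion for success, and a lower bound for interval Newton methods. Section 3 treats systems of general form, where $\tau(\rho)$ appears. Section 4 concludes. Throughout, arithmetic and the ranges of functions of one variable are assumed exact. The vector of radii of a box $X$ is denoted by $\operatorname{rad}X$, and its largest width by $w(X)$.

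## 2. Separable Form Systems

### 2.1. The Convergence Rate

For separable $f$, condition (1.4) says that all difference quotients of $f_{ij}$ lie in $J_{ij}$. Up to a sign convention, the enclosure of [8] is the following.

PROCEDURE 1. Let $a_{ij}$ be the slope of the chord of $f_{ij}$ over $X_j$. Let $B_{ij}$ be the range of $f_{ij}(x_j)-a_{ij}x_j$ over $X_j$. Put $A=\{a_{ij}\}$ and $B_i=\sum_jB_{ij}$.

If $X_j$ has shrunk to a point, $a_{ij}$ keeps its previous value. If there is no previous value, any admissible slope is used. In all cases $A\in J$ and

$$\operatorname{rad}Y=|A^{-1}|\operatorname{rad}B. \tag{2.1}$$

We start from an elementary estimate, akin to Iyengar's inequality [7]. It says that a function whose chord slope is nearly extreme is nearly linear.

LEMMA 2.1. *Let the difference quotients of $g$ on an interval of radius $r>0$ lie in $[a-\alpha,a+\beta]$, where $a$ is the chord slope and $\alpha+\beta>0$. Then the range of $g(x)-ax$ has radius at most*

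$$\frac{\alpha\beta}{\alpha+\beta}\,r. \tag{2.2}$$

*Equality holds if $g$ consists of two linear pieces with slopes $a-\alpha$ and $a+\beta$.*

*Proof.* The function $g(x)-ax$ has equal values at the two end-points, so it can be viewed as a function on a circle of length $2r$. Let $\omega$ be the width of its range, and let $\ell$ be the length of the forward arc from a minimum point to a maximum point. The rise along this arc gives $\omega\le\beta\ell$. The fall along the remaining arc gives $\omega\le\alpha(2r-\ell)$. Hence $(\alpha+\beta)\omega\le2r\alpha\beta$. For two linear pieces both estimates are equalities. □

For $A\in J$ write $E=A-A_c$ and define the matrix $D(A)$ by

$$D(A)_{ij}=\frac{\Delta_{ij}^2-E_{ij}^2}{2\Delta_{ij}}, \tag{2.3}$$

with $D(A)_{ij}=0$ if $\Delta_{ij}=0$. This is the coefficient in (2.2) for the interval $J_{ij}$. A linear enclosure on $X$ will be called *balanced* if

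$$A\in J,\qquad \operatorname{rad}B\le D(A)\operatorname{rad}X. \tag{2.4}$$

By Lemma 2.1, Procedure 1 gives balanced enclosures for every separable $f$ satisfying (1.4).

The main result of this section follows. Its assumption $\operatorname{rad}X^{(0)}\le v$ only fixes the scale of $v$.

THEOREM 2.1. *Let (1.5) hold, let $\theta=\theta(\rho)$ and let $\operatorname{rad}X^{(0)}\le v$. If the iteration (1.2) or (1.3) uses balanced enclosures, then all its matrices are invertible, it succeeds, and its non-empty boxes satisfy*

$$\operatorname{rad}X^{(k)}\le\theta^kv. \tag{2.5}$$

*In particular, this holds for Procedure 1 and every separable $f$ satisfying (1.4).*

*Proof.* The number $\theta$ satisfies

$$\rho(1+\theta^2)=2\theta. \tag{2.6}$$

For every real $t$ we have $(1-t^2)/2+\theta t\le(1+\theta^2)/2$. Taking $t=|E_{ij}|/\Delta_{ij}$ gives

$$D(A)+\theta|E|\le\frac{1+\theta^2}{2}\,\Delta,\quad A\in J. \tag{2.7}$$

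Let $C=A_c^{-1}$ and $N=|C||E|$. Since $0\le N\le R$, we have $\operatorname{spr}N<1$. By the Neumann series, $A=A_c(I+CE)$ is invertible and

$$|A^{-1}|\le(I-N)^{-1}|C|.$$

Multiply (2.7) by $|C|$ on the left and by $v$ on the right. On account of (1.5) and (2.6),

$$|C|D(A)v\le\theta(I-N)v.$$

As $(I-N)^{-1}\ge0$, it follows that

$$|A^{-1}|D(A)v\le\theta v,\quad A\in J. \tag{2.8}$$

Now (2.1), (2.4) and induction give $\operatorname{rad}Y^{(k)}\le\theta^{k+1}v$. Both iterations have $X^{(k+1)}\subseteq Y^{(k)}$, which proves (2.5).

If no box is empty, the boxes shrink to a point $x$. Both $x$ and $x-(A^{(k)})^{-1}f(x)$ lie in $Y^{(k)}$, so

$$|f(x)|\le2|A^{(k)}|\operatorname{rad}Y^{(k)}. \tag{2.9}$$

The right-hand side tends to zero, and hence $f(x)=0$. □

COROLLARY 2.1. *Under these assumptions, the box is empty or has radius at most $\varepsilon v$ as soon as*

$$k\ge\frac{\ln(1/\varepsilon)}{\sqrt{2(1-\rho)}}.$$

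*Proof.* Let $s=\ln(1/\theta)$. By (2.6), $\rho=1/\cosh s\ge e^{-s^2/2}\ge1-s^2/2$. □

*Remark.* Theorem 2.5 of [8] asserts uniqueness of the zero when $Y\subset X$ and all $f_{ij}$ are strictly monotone. These conditions are not sufficient. Take $f_1=x_1-h(x_2)$ and $f_2=x_2-h(x_1)$ on $[-1,1]^2$, with $h(t)=\frac13\tanh6t$. The chord slope of $h$ and its deviation from the chord are at most $1/3$, so $Y\subseteq[-\frac12,\frac12]^2$. Yet there are three zeros on the diagonal, because $h'(0)=2$. That theorem is not used here.

### 2.2. Sharpness of the Rate

THEOREM 2.2. *Let $0<\rho<1$ and $\theta=\theta(\rho)$.*

a) *There is a separable system of two equations with $\rho^*=\rho$ for which both (1.2) and (1.3), with Procedure 1, give $X^{(k)}=\theta^kX^{(0)}$ for all $k$.*

b) *For $f(x)=x-\rho|x|$ on $X=[\theta-1,\theta+1]$, every linear enclosure with non-zero slope gives $w(Y)\ge\theta w(X)$.*

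*Proof.* a) Put

$$\delta=\frac{2\theta^2}{1-\theta^2+2\theta^3},\qquad p=\frac{\rho+\delta}2,\qquad q=\frac{\rho-\delta}2.$$

By (2.6),

$$q=\frac{\theta(1-\theta)^2(1+\theta)}{(1+\theta^2)(1-\theta^2+2\theta^3)}>0. \tag{2.10}$$

Consider the system

$$f(x)=x-M|x|,\qquad M=\begin{pmatrix}p&-q\\ q&-p\end{pmatrix}, \tag{2.11a}$$

on the box

$$V=[\theta-1,\theta+1]\times[-\theta-1,-\theta+1]. \tag{2.11b}$$

Here $A_c=I$ and $R=\Delta=|M|$. The matrix $|M|$ has the eigenvectors $(1,1)^T$ and $(1,-1)^T$, with eigenvalues $\rho$ and $\delta$. On $V$ the chord enclosures are

$$|x_1|\in\theta x_1+[0,1-\theta^2],\qquad |x_2|\in-\theta x_2+[0,1-\theta^2].$$

Thus $A=I-\theta|M|$ and $A^{-1}\ge0$. The box $-B$ has centre $\frac12(1-\theta^2)\delta\,(1,-1)^T$ and radius $\frac12(1-\theta^2)\rho\,(1,1)^T$. Since

$$\frac{(1-\theta^2)\delta}{2(1-\theta\delta)}=\theta^2,\qquad \frac{(1-\theta^2)\rho}{2(1-\theta\rho)}=\theta,$$

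the box $Y$ has centre $\theta^2(1,-1)^T$ and radius $\theta(1,1)^T$. Therefore $Y=\theta V\subset V$. Because of this inclusion, (1.2) and (1.3) both return $\theta V$. The function $f$ is positively homogeneous, so the step repeats indefinitely.

b) Write the slope as $a=1-\rho t$. The function $|x|-tx$ vanishes at $0$ and takes the values $(1-t)(1+\theta)$ and $(1+t)(1-\theta)$ at the end-points. Averaging these values with weights $(1+\theta)/2$ and $(1-\theta)/2$ gives

$$w(B)\ge\rho(1+\theta^2-2\theta t)=2\theta a.$$

This settles the case $a>0$. If $a<0$, then $w(B)\ge2|a|$ because $f$ is increasing. □

For instance, $\rho=0.8$ gives $p=0.65$, $q=0.15$, and a box which is exactly halved at each step. By a), the $2n$ linear programs in (1.3) do not improve the worst-case rate. By b), no other choice of slopes improves the bound on the width of $Y$.

### 2.3. When Splitting Is Needed

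Strong regularity is not necessary for success. Let $J$ be *regular*, that is, let every $A\in J$ be invertible, and put

$$\mu(J)=\max_{A\in J}\operatorname{spr}\big(|A^{-1}|D(A)\big).$$

THEOREM 2.3. *Let $J$ be regular. The iteration (1.2) with Procedure 1 succeeds for every box $X^{(0)}$ and every separable $f$ satisfying (1.4) if and only if $\mu(J)<1$.*

*Proof.* Let $\mu(J)<1$ and suppose that no box is empty. The radii decrease to a vector $r\ge0$, and a subsequence of the matrices converges to some $A\in J$. By (2.1) and (2.4), $r\le|A^{-1}|D(A)r$. Iterating this inequality gives $r=0$. Since $|A^{-1}|D(A)$ is bounded on $J$, also $\operatorname{rad}Y^{(k)}\to0$, and (2.9) shows that the limit point is a zero.

Now let $\mu=\mu(J)\ge1$, attained at $A$. By the Perron–Frobenius theorem, $|A^{-1}|D(A)r=\mu r$ for some $r\ge0$, $r\ne0$.

If $r_j>0$, take $X_j^{(0)}=[-r_j,r_j]$ and let $f_{ij}$ be the extremal function of Lemma 2.1 for $J_{ij}$ with chord slope $a_{ij}$. This function is linear if $D(A)_{ij}=0$. Add a constant so that $B_{ij}$ is centred at zero. If $r_j=0$, take $X_j^{(0)}=[-1,1]$ and $f_{ij}=a_{ij}x_j$.

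Then $Y^{(k)}=[-\mu r,\mu r]$ for all $k$, and the iteration stays at the box $[-r,r]$. □

COROLLARY 2.2. *For regular $J$, the condition $\mu(J)<1$ holds if $\rho^*<1$ and fails if $\rho^*\ge2$. For every value of $\rho^*$ in $[1,2)$ it holds for some regular $J$.*

*Proof.* The first statement follows from (2.8). The choice $A=A_c$ gives $\mu(J)\ge\rho^*/2$, which proves the second.

For the third, let $A_c$ be a Hadamard matrix of order $n\ge4$ and let all entries of $\Delta$ equal $\rho^*/n$. Then $R=\Delta$ has spectral radius $\rho^*$. Every $A\in J$ has smallest singular value at least $\sqrt n-\rho^*>0$, so $\|A^{-1}\|_\infty\le\sqrt n/(\sqrt n-\rho^*)$. Since $\|D(A)\|_\infty\le\rho^*/2$, we have $\mu(J)<1$ for large $n$. □

### 2.4. Comparison with Interval Newton Methods

Theorem 2.1 improves on the known upper bound for Krawczyk's method. It will now be shown that, in high dimension, a sharper analysis of the Newton methods could not close the gap.

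By a *midpoint Newton method* we mean any deterministic rule of the following kind. At each step it receives the value $f(c)$ at the centre $c$ of the current box $X$, and an interval matrix $J(X)$. This matrix is either the narrowest interval Jacobian on $X$ or the exact interval slope matrix at $c$. From these and the earlier data, the rule produces a subbox of $X$ which contains

$$\{y\in X:\ f(c)+A(y-c)=0\ \text{ for some }A\in J(X)\}. \tag{2.12}$$

The class includes the Krawczyk and Hansen–Sengupta [5] methods with any preconditioner computed from these data. It also includes the method which takes the exact hull of (2.12).

THEOREM 2.4. *Let $n\ge3$, $0<\rho<1$ and $\gamma=\rho(1-2/n)$. Let $A_c=I$ and $\Delta_{ij}=\rho/n$, so that $\rho^*=\rho$. For every midpoint Newton method and every $K$ there is a separable piecewise linear $f$, satisfying (1.4) on $X^{(0)}=[0,1]^n$, for which*

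$$X^{(k)}\supseteq[0,\gamma^k]^n,\quad k=0,\dots,K. \tag{2.13}$$

*Proof.* Supply the method at each step with the matrix $J$ and the values

$$f_i(c)=c_i-\gamma s/n,\qquad s=\sum_jc_j.$$

By the Oettli–Prager theorem [12, Ch. 3], the set (2.12) consists of the $y\in X$ with $|f(c)+A_c(y-c)|\le\Delta|y-c|$. Here this reads

$$|y_i-\gamma s/n|\le\frac\rho n\sum_j|y_j-c_j|,\quad i=1,\dots,n. \tag{2.14}$$

Suppose that (2.13) holds for some $k$. Then $X_j^{(k)}=[0,2c_j]$ with $2c_j\ge\gamma^k$, and hence $\gamma^{k+1}\le2\gamma s/n\le2s/n$. Let $y$ be zero or $\gamma^{k+1}$ times a coordinate unit vector. The left-hand side of (2.14) is at most $\gamma s/n$. The right-hand side is at least

$$\frac\rho n\,(s-\gamma^{k+1})\ge\frac{\gamma s}n.$$

All these points therefore lie in $X^{(k+1)}$, which proves (2.13) by induction.

It remains to realize the data by one function. Mark the points $0$, $1$ and all coordinates of the first $K$ centres. Put $g(\xi)=(1-2/n)\xi$ at each marked point. Between consecutive marked points let $g$ first rise with slope $1$ and then fall with slope $-1$. Define

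$$f_i(x)=x_i-\frac\rho n\sum_jg(x_j).$$

This function satisfies (1.4) and has the prescribed values. At each centre coordinate $g$ has the one-sided slopes $-1$ and $1$. Hence both kinds of matrix $J(X^{(k)})$ equal $J$ for $k<K$. □

On these same systems Procedure 1 contracts by $\theta(\rho)$. For $n\ge1/(1-\rho)$ the worst-case iteration counts thus differ by a factor of order at least $(1-\rho)^{-1/2}$ as $\rho\to1$.

Table 1 lists the least $k$ for which the $k$-th power of each factor is at most $10^{-6}$. Its last row refers to Section 3.2.

Table 1.

| Factor | $\rho=0.9$ | $\rho=0.99$ | $\rho=0.9999$ |
|---|---|---|---|
| $\rho$ | 132 | 1375 | 138149 |
| $\theta(\rho)$ | 30 | 98 | 977 |
| $\tau(\rho)$ | 37 | 132 | 1375 |

## 3. General Form Systems

### 3.1. Enclosures without Auxiliary Variables

Theorem 2.1 uses separability only through (2.4). A function of several variables has no chord, but it always has a balanced enclosure.

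THEOREM 3.1. *Let $f$ be any function satisfying (1.4). Then $f$ has a balanced enclosure on every subbox of $X^{(0)}$. Hence, under (1.5), the slopes in (1.2) can be chosen so that the iteration succeeds with the factor $\theta(\rho)$.*

*Proof.* Fix a row $i$ and a subbox with centre $c$ and radius $r$. Substitute $x_j=c_j+r_j\xi_j$ with $\xi\in[-1,1]^n$, and put

$$g(\xi)=f_i(x)-(A_cx)_i,\qquad w_j=\Delta_{ij}r_j.$$

We seek slopes $a_{ij}=(A_c)_{ij}+\Delta_{ij}t_j$ with $t\in[-1,1]^n$. For the narrowest $B_i$, condition (2.4) becomes $\Phi(t)\le\sum_jw_j$, where

$$\Phi(t)=\max_{\xi,\eta}\Big[g(\xi)-g(\eta)-\sum_jw_jt_j(\xi_j-\eta_j)\Big]+\sum_jw_jt_j^2. \tag{3.1}$$

Let $P_1,P_2$ be probability measures on the cube, with means $\bar\xi,\bar\eta$. Then $\Phi(t)$ is the maximum over such pairs of

$$\Psi(t;P_1,P_2)=\int g\,dP_1-\int g\,dP_2-\sum_jw_jt_j(\bar\xi_j-\bar\eta_j)+\sum_jw_jt_j^2.$$

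This function is continuous, convex in $t$ and affine in $(P_1,P_2)$. Both arguments range over compact convex sets, the measures carrying the weak* topology. By the minimax theorem [13], the minimum over $t$ and the maximum over the measures can be interchanged. It is therefore enough to find a suitable $t$ for each fixed pair.

On $[-1,1]$ we have $|\xi_j-\eta_j|\le1-\xi_j\eta_j$, because $(1\mp\xi_j)(1\pm\eta_j)\ge0$. Thus (1.4) gives

$$g(\xi)-g(\eta)\le\sum_jw_j(1-\xi_j\eta_j).$$

Integrate with respect to $P_1\times P_2$ and choose $t=(\bar\xi-\bar\eta)/2$. Then

$$\Psi\le\sum_jw_j\Big(1-\bar\xi_j\bar\eta_j-\frac{(\bar\xi_j-\bar\eta_j)^2}4\Big)=\sum_jw_j\Big(1-\frac{(\bar\xi_j+\bar\eta_j)^2}4\Big)\le\sum_jw_j.$$

The last statement of the theorem follows from Theorem 2.1. □

The slopes can be found by minimizing the convex function (3.1). Evaluating it requires a range computation, so this is practical only for simple terms. The terms of a sum can, however, be treated separately.

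COROLLARY 3.1. *Let each $f_i$ be a sum of functions of one variable and of constant multiples of products $x_jx_l$, $j\ne l$. Let $J$ be obtained by adding the interval gradients of these terms on $X^{(0)}$. Enclose the functions of one variable by Procedure 1, and the products, as in [8, (3.11)], by*

$$x_jx_l\in c_lx_j+c_jx_l-c_jc_l+[-r_jr_l,r_jr_l],$$

*where $c$ and $r$ are the centre and radius of the current box. Then the resulting enclosure is balanced, so Theorem 2.1 applies under (1.5).*

*Proof.* Relative to the interval gradient $(X_l,X_j)$, the product enclosure satisfies (2.4) with equality. The coefficient $\alpha\beta/(\alpha+\beta)$ in (2.2) is non-decreasing in $\alpha$ and $\beta$, so (2.4) persists when the interval gradient is enlarged. The coefficient is also concave and positively homogeneous, hence superadditive. Therefore (2.4) persists when terms are added. □

### 3.2. Enclosures with Auxiliary Variables

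We now turn to the transformation to separable form. Consider a factorable function whose products are expressed through squares [15] and whose unary operations are Lipschitz on the intervals that occur. Write each unary operation as a linear function plus a multiple of a function with Lipschitz constant 1, and substitute the linear parts forward. The system takes the *normal form*

$$u=Zx+L\varphi(u)+c, \tag{3.2a}$$

$$f(x)=A_cx+W\varphi(u)+d=0. \tag{3.2b}$$

Here $u\in R^m$, the matrix $L$ is strictly lower triangular, and $\varphi(u)=(\varphi_1(u_1),\dots,\varphi_m(u_m))$. Each $\varphi_l$ has Lipschitz constant at most 1, and is extended to the real line with this property. When every $\varphi_l$ is the absolute value, (3.2) is the abs-normal form of [4].

The system (3.2) is separable in $(x,u)$. The function $f$ satisfies (1.4) with

$$\Delta=|W|(I-|L|)^{-1}|Z|. \tag{3.3}$$

In the rest of this section $R$ and $\rho^*$ refer to (3.3), which may overestimate the true range of the Jacobian.

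PROCEDURE 2. Given boxes $X$ and $U$, for $l=1,\dots,m$ in this order replace $U_l$ by

$$U_l\cap\Big(\sum_jZ_{lj}X_j+\sum_{i<l}L_{li}\varphi_i(U_i)+c_l\Big),$$

where $\varphi_i(U_i)$ is the range of $\varphi_i$. At the first call, each $U_l$ starts as the whole line.

ALGORITHM A1. Call Procedure 2 once. Then apply the iteration (1.2), with Procedure 1, to (3.2) on $X\times U$.

ALGORITHM A2. Proceed as in A1, but call Procedure 2 before every iteration.

These are the contraction steps of the two algorithms of the same names in [8], with one difference. In A2 the intersections are made here one variable at a time, whereas in [8] they are made after the whole auxiliary box has been evaluated. Combining interval and linear enclosures is also standard in affine arithmetic [14].

Two lemmas are needed. The first describes what Procedure 2 gains when a chord slope is not extreme.

LEMMA 3.1. *Let $\varphi$ have Lipschitz constant at most 1 and chord slope $s$ on an interval $U$. Then*

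$$\operatorname{rad}\varphi(U)\le\tfrac12(1+|s|)\operatorname{rad}U.$$

*Proof.* Let $\omega$ be the width of the range and let $r=\operatorname{rad}U$. Replacing $\varphi$ by $-\varphi$ if necessary, assume that a minimum point precedes a maximum point. These points are at least $\omega$ apart, so on the rest of $U$ the function falls by at most $2r-\omega$. Hence $2rs\ge\omega-(2r-\omega)$. □

The second lemma controls the interval radii and the linear enclosures together. Let

$$F(g)=\begin{cases}1,&0\le g\le1;\\ 2g-g^2,&1\le g\le2,\end{cases}$$

and

$$Q=\{(g,h):\ 0\le g\le2,\ 0\le h\le F(g)\}.$$

Since $F$ is concave and non-increasing, $Q$ is convex and contains every non-negative point lying below one of its points.

LEMMA 3.2. *For every $t\in[0,1]$, the linear map*

$$g'=\frac{1+t}2\,g,\qquad h'=th+\frac{1-t^2}2\,g \tag{3.4}$$

*sends $Q$ into itself.*

*Proof.* If $g\le1$, then $g'\le1$ and $h'\le t+(1-t^2)/2\le1$. If $g\ge1$, then $h\le2g-g^2$, and direct expansion gives

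$$2g'-(g')^2-h'\ge\tfrac14(1-t)^2g(2-g)\ge0.$$

Finally, $2g'-(g')^2\le F(g')$ on $[0,2]$. □

THEOREM 3.2. *Let (1.5) hold for the matrix (3.3), let $\tau=1-\sqrt{1-\rho}$ and let $\operatorname{rad}X^{(0)}\le v$. Then Algorithm A2 succeeds, and its non-empty boxes satisfy*

$$\operatorname{rad}X^{(k)}\le\tau^kv,$$

*whatever the number of auxiliary variables and the depth of their nesting.*

*Proof.* Put $\kappa=2-\tau$, so that $\kappa\tau=\rho$ and $(\kappa,\kappa\tau)\in Q$. By scaling $v$, it suffices to examine one iteration with $\operatorname{rad}X\le v$.

After Procedure 2, let $g_l=\operatorname{rad}U_l$, let $s_l$ be the chord slope of $\varphi_l$ on $U_l$, and let $t_l=|s_l|$. By Lemma 2.1, the interval in the chord enclosure of $\varphi_l$ has radius at most $\beta_l=g_l(1-t_l^2)/2$.

Define $\lambda$, $h$, $g'$ and $h'$ recursively in $l$ by

$$\lambda=|Z|v+|L|\lambda,\qquad h=\tau|Z|v+|L|h', \tag{3.5}$$

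where $(g_l',h_l')$ is the image of $(g_l,h_l)$ under (3.4) with $t=t_l$. Procedure 2 and Lemma 3.1 give

$$g\le|Z|v+|L|g'. \tag{3.6}$$

We claim that $\kappa(g_l,h_l)$ and $\kappa(g'_l,h'_l)$ lie in $\lambda_lQ$ for every $l$. Assume this for all smaller indices. By (3.5) and (3.6),

$$\kappa(g_l,h_l)\le\sum_j|Z_{lj}|v_j\,(\kappa,\kappa\tau)+\sum_{i<l}|L_{li}|\,\kappa(g'_i,h'_i).$$

The right-hand side is a combination of points of $Q$ with non-negative weights of total $\lambda_l$. Hence $\kappa(g_l,h_l)\in\lambda_lQ$, and Lemma 3.2 completes the induction.

In particular $h,h'\le\lambda/\kappa$. With $C=A_c^{-1}$ we obtain

$$|C||W|h'\le|C||W|\lambda/\kappa=Rv/\kappa\le\tau v. \tag{3.7}$$

Let $S=\operatorname{diag}(s_l)$ and $T=|S|$. Procedure 1 replaces (3.2) by

$$A_cx+WSu=b^0,\qquad u-Zx-LSu=b^1,$$

where $b^0$ and $b^1$ range over boxes of radii at most $|W|\beta$ and $|L|\beta$. After the first equation is multiplied by $C$, the matrix of this system is $I-G$, with

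$$|G|\le N=\begin{pmatrix}0&|C||W|T\\ |Z|&|L|T\end{pmatrix}.$$

The block $|L|T$ is nilpotent. The Schur complement of $I-|L|T$ in $I-N$ is $I-N'$, where

$$0\le N'=|C||W|T(I-|L|T)^{-1}|Z|\le R.$$

Block inversion shows that $(I-N)^{-1}$ exists and is non-negative, so $\operatorname{spr}N<1$. Thus $I-G$ is invertible and

$$\operatorname{rad}Y\le(I-N)^{-1}\begin{pmatrix}|C||W|\beta\\ |L|\beta\end{pmatrix}.$$

Since $h'=Th+\beta$, relations (3.5) and (3.7) give

$$(I-N)\begin{pmatrix}\tau v\\ h\end{pmatrix}\ge\begin{pmatrix}|C||W|\beta\\ |L|\beta\end{pmatrix}.$$

Therefore the $x$-part of $Y$ has radius at most $\tau v$, and the $u$-part has radius at most $h\le\lambda/\kappa$.

Both bounds are proportional to $v$, so all radii tend to zero. The matrices of the linear systems are bounded. Hence, if no box is empty, (2.9) applied to the system (3.2) shows that the limit point is a solution. □

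### 3.3. Two Examples

The first example concerns the constant in Theorem 3.2.

THEOREM 3.3. *For each $\rho\in(0,1)$, the factor $\tau$ in the bound for one iteration of A2 cannot be replaced by a smaller number, even for $n=1$.*

*Proof.* Let $0<t<1$, $\sigma=(1+t)/2$ and $X^{(0)}=[t-1,t+1]$. Consider

$$u_1=x,\qquad u_{l+1}=|u_l|-\sigma^l(1-t)\quad(l<m),\qquad f(x)=x-\rho|u_m|+d.$$

Here $R=\rho$, and Procedure 2 gives $U_l=\sigma^{l-1}X^{(0)}$. All chord slopes equal $t$, and the $l$-th enclosure has radius $\sigma^{l-1}(1-t^2)/2$. The $x$-part of $Y$ therefore has radius

$$\frac{\rho}{1-\rho t^m}\sum_{l=1}^mt^{m-l}\sigma^{l-1}\frac{1-t^2}2=\frac{\rho(1+t)(\sigma^m-t^m)}{1-\rho t^m}. \tag{3.8}$$

Choose $d$ so that this interval is concentric with $X^{(0)}$. By Theorem 3.2 it then lies inside $X^{(0)}$. Consequently $f$ changes sign on $X^{(0)}$, the new box is non-empty, and $X^{(1)}$ has radius (3.8).

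Take $t=\kappa^{-2/m}$ with $\kappa=2-\tau$. As $m\to\infty$ we have $\sigma^m\to1/\kappa$, and (3.8) tends to $2\rho(\kappa-1)/(\kappa^2-\rho)=\tau$. □

The second example shows that the repeated calls of Procedure 2 are essential.

THEOREM 3.4. *For every $\rho\in(0,1)$ and every integer $\nu\ge1$ there is a system (3.2) with $n=3$, $m=2\nu$ and $\rho^*=\rho$ on which Algorithm A1 gives*

$$w(X^{(k)})=\theta(\rho^{1/\nu})^k\,w(X^{(0)}),\quad k\ge0.$$

*The factor $\theta(\rho^{1/\nu})$ tends to 1 as $\nu\to\infty$.*

*Proof.* Take $\theta,p,q,M$ and $V$ from the proof of Theorem 2.2, with $\rho^{1/\nu}$ in place of $\rho$. The original variables are $x\in R^2$ and $y\in R$. The auxiliary variables $u^1,\dots,u^\nu\in R^2$ are defined by

$$u^1=x,\qquad u^{l+1}=M|u^l|+y\,(1,-1)^T\quad(l<\nu),$$

and the equations are

$$x-M|u^\nu|=0,\qquad y=0.$$

The matrix $R$ is block triangular with diagonal blocks $|M|^\nu$ and $0$, so $\rho^*=\rho$. The initial box is

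$$x\in V,\qquad y\in[\theta-1+(1+\theta)q,\ (1+\theta)(1-p)].$$

The last interval has width less than 2. It contains zero, since $p<1$ and, by (2.10),

$$\frac{(1+\theta)q}{1-\theta}=\theta(1-\theta)\cdot\frac{(1+\theta)^2}{1+\theta^2}\cdot\frac1{1-\theta^2+2\theta^3}\le\frac14\cdot2\cdot\frac{27}{26}<1.$$

On $V$, the two components of $M|u|$ have ranges $(1+\theta)[-q,p]$ and $(1+\theta)[-p,q]$. Hence Procedure 2 assigns the box $V$ to every $u^l$.

The linear system of the first iteration reduces to $y=0$, $x=u^1$ and

$$u^{l+1}=\theta|M|u^l+b^l,\quad l=1,\dots,\nu,\qquad u^{\nu+1}=u^1.$$

The vectors $b^l$ range independently over the box $-B$ of Theorem 2.2. Each $u^l$ is a combination of them with non-negative matrix coefficients whose sum is $(I-\theta|M|)^{-1}$. Its hull is therefore $\theta V$.

Thus the interval for $y$ collapses to zero and all other sides are multiplied by $\theta$. By positive homogeneity the step repeats indefinitely. □

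On the same systems A2 has the factor $\tau(\rho')$, for a suitable $v$, for every $\rho'\in(\rho,1)$ and every $\nu$. The advantage of A2 over A1, observed on one example in [8, Table 2], can therefore be arbitrarily large.

## 4. Conclusion

For separable systems with a strongly regular interval Jacobian, the worst-case global factor of Kolev's method is $\theta(\rho)$, with or without linear programming. The reason is that a matrix $A$ can be nearly singular only if its slopes are nearly extreme, and nearly extreme chord slopes force the intervals $B_{ij}$ to be narrow. The same factor is available for non-separable systems at the cost of range computations. For systems in normal form, Algorithm A2 achieves $\tau(\rho)$ using only functions of one variable.

The results concern boxes with a regular interval Jacobian, which contain at most one zero. In a search with splitting they apply to each subbox that satisfies their hypotheses. They count iterations, and each iteration requires a new matrix inversion, whereas Krawczyk's method can reuse its preconditioner.

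One gap remains. The factor $\tau(\rho)$ has been shown to be sharp only for a single iteration. Over many iterations the worst-case factor of A2 lies between $\theta(\rho)$ and $\tau(\rho)$, the lower bound coming from (2.11) with $u=x$. As $\rho\to1$, the ratio of the corresponding iteration counts tends to $\sqrt2$.

## References

1. Alefeld, G.: On the Convergence of Some Interval-Arithmetic Modifications of Newton's Method, *SIAM J. Numer. Anal.* **21** (1984), pp. 363–372.
2. de Figueiredo, L. H. and Stolfi, J.: Affine Arithmetic: Concepts and Applications, *Numer. Algorithms* **37** (2004), pp. 147–158.
3. Golub, G. H. and Varga, R. S.: Chebyshev Semi-Iterative Methods, Successive Overrelaxation Iterative Methods, and Second Order Richardson Iterative Methods, *Numer. Math.* **3** (1961), pp. 147–168.
4. Griewank, A., Bernt, J.-U., Radons, M., and Streubel, T.: Solving Piecewise Linear Systems in Abs-Normal Form, *Linear Algebra Appl.* **471** (2015), pp. 500–530; arXiv:1701.00753.
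5. Hansen, E. and Sengupta, S.: Bounding Solutions of Systems of Equations Using Interval Analysis, *BIT* **21** (1981), pp. 203–211.
6. Hopf, E.: An Inequality for Positive Linear Integral Operators, *J. Math. Mech.* **12** (1963), pp. 683–692.
7. Iyengar, K. S. K.: Note on an Inequality, *Math. Student* **6** (1938), pp. 75–76.
8. Kolev, L. V.: A New Method for Global Solution of Systems of Non-Linear Equations, *Reliable Computing* **4** (1998), pp. 125–146.
9. Krawczyk, R.: Newton-Algorithmen zur Bestimmung von Nullstellen mit Fehlerschranken, *Computing* **4** (1969), pp. 187–201.
10. Mayer, G.: On Newton-Like Methods to Enclose Solutions of Nonlinear Equations, *Aplikace Matematiky* **34** (1989), pp. 67–84.
11. Miyajima, S. and Kashiwagi, M.: Existence Test for Solution of Nonlinear Systems Applying Affine Arithmetic, *J. Comput. Appl. Math.* **199** (2007), pp. 304–309.
12. Neumaier, A.: *Interval Methods for Systems of Equations*, Cambridge University Press, Cambridge, 1990.
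13. Sion, M.: On General Minimax Theorems, *Pacific J. Math.* **8** (1958), pp. 171–176.
14. Stolfi, J. and de Figueiredo, L. H.: *Self-Validated Numerical Methods and Applications*, IMPA, Rio de Janeiro, 1997.
15. Yamamura, K.: An Algorithm for Representing Functions of Many Variables by Superpositions of Functions of One Variable and Addition, *IEEE Trans. Circuits Syst. I* **43** (1996), pp. 338–340.
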